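# Exact Last-Iterate Exponents of an Event-Triggered Primal-Dual Algorithm with Coupled Constraints and Hölder-Smooth Local Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the last iterate of the constant step-size event-triggered algorithm of Huang, Zeng, Meng and Sun converges on a fixed convex problem. We assume smooth costs and coupled constraints, a KKT point, admissible step-sizes, and triggering thresholds of order $o(k^{-3/2})$. The local sets are described by finitely many convex inequalities with $\nu$-Hölder gradients that satisfy Slater's condition. If the active constraint gradients are linearly independent at the limit, the KKT residual, objective error and constraint violation are $O(k^{-p_1})$, where $p_1=\min\{1,\frac{1+\nu}{2(1-\nu)}\}$. Without linear independence they are $o(k^{-p_2})$, where $p_2=\frac12+\frac{\nu}{1+\nu}$. Fixed problems with at most four variables per agent show that neither exponent can be increased for the KKT residual. Thus an $O(1/k)$ last-iterate rate holds on all nondegenerate problems of this class exactly when $\nu\ge1/3$, and on the whole class exactly when $\nu=1$.

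## I. Introduction

In resource allocation and economic dispatch, agents with private costs and private feasible sets must satisfy common constraints. Distributed methods for such problems usually exchange estimates of the Lagrange multiplier [2], [3]. Huang, Zeng, Meng and Sun [1] proposed a particularly simple method, based on the forward-reflected-backward iteration [4]. It uses constant step-sizes and one gradient evaluation per iteration, and an agent broadcasts only when its multiplier has changed enough. The $O(1/k)$ estimate in [1] concerns the Lagrangian at an averaged point. It gives no rate for the current decisions, whose objective error is what the experiment in [1] reports.

For extragradient, optimistic and related primal-dual methods, the general last-iterate rate is $O(k^{-1/2})$ [5]–[8]. Lower bounds of this order use either a different problem for each horizon [5], [10] or an infinite-dimensional space [9]. They do not say what happens on one fixed finite-dimensional problem.

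Faster last-iterate rates can be obtained by changing the algorithm, through time-varying parameters, anchoring or momentum [11]–[13]. They also follow from an error bound on the whole KKT system [14]. The closest result we know is due to Davis and Yin [15]. They prove an $o(1/k)$ last-iterate rate for Douglas–Rachford splitting when one function has a Lipschitz gradient and the step-size is small enough.

We leave the algorithm of [1] unchanged and ask which property of the problem determines its rate. The answer is the regularity of the local sets, even though the algorithm handles these sets by exact projection. The contributions are as follows.

**c1)** For nondegenerate problems with $\nu$-smooth local sets (Definitions 1 and 2) and thresholds $o(k^{-3/2})$, we prove the last-iterate exponent $p_1$. In particular, $1/3$-Hölder gradients suffice for $O(1/k)$. No strong convexity, growth condition or strict complementarity is assumed.

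**c2)** Without nondegeneracy, we prove the exponent $p_2$. Both upper bounds extend to proximal primal-dual methods, for which the costs need only have Hölder gradients.

**c3)** We show that both exponents are exact for the algorithm of [1]. When the exponent is below one, a single problem with linear costs and one coupled equality attains it along infinitely many iterations, on any connected graph.

Section II states the problem, and Section III gives the algorithm and the theorems. Section IV explains the exponents through an example, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and formulation

Notation: $\|\cdot\|$ is the Euclidean norm and $\|v\|_M^2=\langle v,Mv\rangle$. The projection onto a closed convex set $\Omega$ is $\mathcal P_\Omega$, and its normal cone is $\mathcal N_\Omega$. The letters $C,c$ denote positive constants that are independent of the iteration number and may change from line to line.

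### A. Graph theory

The $N$ agents communicate over a weighted graph with weights $a_{ij}$ and Laplacian $L$. We also write $L$ for $L\otimes I_m$. Let $\mathcal S=\{s\in\mathbb R^{Nm}:\sum_i s_i=0\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal S$. For a connected undirected graph, $L$ is positive definite on $\mathcal S$. The centralized case $N=1$ is allowed.

### B. Convex property

**Definition 1.** Let $0<\nu\le1$. A set is *$\nu$-smooth* if it equals $\{x:\phi_l(x)\le0\text{ for all }l\}$ for finitely many convex functions $\phi_l$ with locally $\nu$-Hölder gradients, and it contains a point at which every nonaffine $\phi_l$ is negative.

Corners are allowed, so polyhedra and ellipsoids are both $1$-smooth. The normal cone of a $\nu$-smooth set is generated by the gradients of the active $\phi_l$ [16, Theorem 28.2].

We also use Hoffman's bound [17]. If $\mathcal C$ is a polyhedron and $\mathcal M=\{\pi\in\mathcal C:B\pi=b\}$ is nonempty, then $\operatorname{dist}(\pi,\mathcal M)\le C\|B\pi-b\|$ for all $\pi\in\mathcal C$.

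### C. Problem formulation

With $\Omega=\Omega_1\times\dots\times\Omega_N\subset\mathbb R^n$, consider

$$
\min_{x\in\Omega} f(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad g(x)=\sum_i g_i(x_i)\le0,\quad h(x)=\sum_i h_i(x_i)=0. \tag{1}
$$

Let $f^*$ be the optimal value. Put $\psi_i=(g_i,h_i)\in\mathbb R^{m_1+m_2}=\mathbb R^m$, $\tilde\psi(x)=\operatorname{col}(\psi_i(x_i))$ and $\Theta=\mathbb R^{m_1}_{\ge0}\times\mathbb R^{m_2}$.

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each $\Omega_i$ is closed and convex. Each $f_i$ and each component of $g_i$ is convex on $\mathbb R^{n_i}$ with a locally Lipschitz gradient. Each $h_i$ is affine. Problem (1) has a KKT point.

**Definition 2.** Suppose the $\Omega_i$ are $\nu$-smooth. A solution $x^*$ is *nondegenerate* if the following gradients at $x^*$ are linearly independent in $\mathbb R^n$: those of the components of $h$, of the active components of $g$, and of the active local constraints.

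## III. Main results

### A. Distributed algorithm

Let $\varpi_{i,k}=\nabla f_i(x_{i,k})+\nabla\psi_i(x_{i,k})^T\lambda_{i,k}$. The algorithm of [1] is

$$
\begin{aligned}
x_{i,k+1}&=\mathcal P_{\Omega_i}\big(x_{i,k}-2\alpha\varpi_{i,k}+\alpha\varpi_{i,k-1}\big),\\
\lambda_{i,k+1}&=\mathcal P_\Theta\Big(\lambda_{i,k}+2\alpha\psi_i(x_{i,k})-\alpha\psi_i(x_{i,k-1})-\alpha s_{i,k}-\alpha\beta\sum_j a_{ij}(\tilde\lambda_{i,k}-\tilde\lambda_{j,k})\Big),\\
s_{i,k+1}&=s_{i,k}+\beta\sum_j a_{ij}(\tilde\lambda_{i,k+1}-\tilde\lambda_{j,k+1}).
\end{aligned}\tag{2}
$$

It starts from $x_{-1}=x_0\in\Omega$, $\lambda_{-1}=\lambda_0=\tilde\lambda_0\in\Theta^N$ and $s_0=0$. If $\|\lambda_{i,k}-\tilde\lambda_{i,k-1}\|>\varepsilon_{i,k}$, agent $i$ broadcasts and sets $\tilde\lambda_{i,k}=\lambda_{i,k}$. Otherwise $\tilde\lambda_{i,k}=\tilde\lambda_{i,k-1}$. Hence $e_k=\tilde\lambda_k-\lambda_k$ satisfies $\|e_{i,k}\|\le\varepsilon_{i,k}$.

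**Assumption 3.** The sequence $E_k=\max_i\varepsilon_{i,k}$ is nonincreasing, and $E_k=o(k^{-3/2})$.

Let $\Phi(x,\lambda)=(\nabla f(x)+\nabla\tilde\psi(x)^T\lambda,\,-\tilde\psi(x))$.

**Assumption 4.** The map $\Phi$ is $\kappa$-Lipschitz, with $\kappa>0$, on an open convex set containing all $(x_k,\lambda_k)$. The step-sizes $\alpha,\beta>0$ satisfy $1/\alpha\ge3\kappa+\beta\lambda_{\max}(L)$.

**Remark 1.** Assumption 4 is the step-size rule of [1]. We state it locally because $\Phi$ need not be globally Lipschitz when $g$ is nonlinear. Proposition 1 shows that it can always be met. Assumption 3 is stronger than the summability required in [1], and it covers the geometric thresholds used there.

Write $y=(x,s)\in Y=\Omega\times\mathcal S$, $w=(y,\lambda)$ and $G(y)=\tilde\psi(x)-s$. On $\mathbb R^n\times\mathcal S\times\mathbb R^{Nm}$, define

$$
\mathcal L(y,\lambda)=f(x)+\langle\lambda,G(y)\rangle,\qquad
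\mathcal T(w)=\big(\nabla_y\mathcal L(w)+\mathcal N_Y(y),\ -G(y)+\mathcal N_{\Theta^N}(\lambda)\big).
$$

The $s$-component of $\mathcal T(w)$ is $-\Pi\lambda$. The *KKT residual* is $\operatorname{Res}_k=\operatorname{dist}(0,\mathcal T(w_k))$.

Extend $\Phi$ by zero in the $s$-component. Set $u_k=w_k-w_{k-1}$ and $\delta_k=\Phi(w_k)-\Phi(w_{k-1})$, with $u_0=\delta_0=0$. Substituting the last line of (2) into the second gives the compact form

$$
Mu_{k+1}+r_{k+1}=\delta_{k+1}-\delta_k-\eta_{k+1},\qquad r_{k+1}\in\mathcal T(w_{k+1}). \tag{3}
$$

Here, in the order $(x,s,\lambda)$,

$$
M=\operatorname{diag}\big(\alpha^{-1}I,\ (\beta L|_{\mathcal S})^{-1},\ \alpha^{-1}I-\beta L\big),\qquad
\eta_{k+1}=\big(0,\ -\Pi e_{k+1},\ \beta L(e_k-e_{k+1})\big).
$$

Assumptions 3 and 4 give $M\succ0$, $\|\delta_k\|_{M^{-1}}\le\frac13\|u_k\|_M$ and $\|\eta_{k+1}\|\le CE_k$.

**Proposition 1.** Let Assumptions 1–3 hold. For each $\beta>0$ and each initial state, Assumption 4 holds for all sufficiently small $\alpha$. Under Assumption 4, $w_k$ converges to a zero $w^*=(x^*,s^*,\lambda^*)$ of $\mathcal T$, the point $x^*$ solves (1), and

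$$
|f(x_k)-f^*|+\|[g(x_k)]_+\|+\|h(x_k)\|+\|\Pi\lambda_k\|\le C\operatorname{Res}_k. \tag{4}
$$

### B. Convergence analysis

Define

$$
p_1=\min\Big\{1,\frac{1+\nu}{2(1-\nu)}\Big\},\qquad p_2=\frac12+\frac{\nu}{1+\nu},
$$

with $p_1=1$ when $\nu=1$. The upper bounds are proved in Appendix A.

**Theorem 1.** Let Assumptions 1–4 hold, and let every $\Omega_i$ be $\nu$-smooth.

(i) If the limit $x^*$ is nondegenerate, then $\operatorname{Res}_k=O(k^{-p_1})$. If in addition $\nu>1/3$, then $\operatorname{Res}_k=o(1/k)$.

(ii) Whether or not $x^*$ is nondegenerate, $\operatorname{Res}_k=o(k^{-p_2})$.

By (4), the same rates hold for the objective error, the constraint violation and the disagreement of the multipliers. The matching lower bounds are proved in Appendix B.

**Theorem 2.** Fix a connected undirected graph, step-sizes with $\alpha\beta\lambda_{\max}(L)<1$, and a threshold sequence shared by all agents. In each case below, there are an initial state and a problem (1) satisfying Assumptions 2 and 4 whose only coupled constraint is one scalar equality.

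(i) Let $0<\nu<1/3$. The costs are linear, each $\Omega_i\subset\mathbb R^3$ is $\nu$-smooth and defined by one inequality, all solutions are nondegenerate, and
$$\limsup_{k\to\infty}k^{p_1}|h(x_k)|>0.$$

(ii) Let $0<\nu<1$, and let $\zeta_k>0$ be any sequence tending to zero. The costs are linear, each $\Omega_i\subset\mathbb R^4$ is $\nu$-smooth and defined by two inequalities, and
$$|h(x_k)|\ge\zeta_kk^{-p_2}\quad\text{for infinitely many }k.$$

(iii) Let $\epsilon>0$. Each $\Omega_i=\mathbb R^2$, all solutions are nondegenerate, and $\operatorname{Res}_k\ge ck^{-1-\epsilon}$ for all $k\ge1$.

**Remark 2.** The two theorems give the exact exponent of the KKT residual for every $\nu\in(0,1]$. Both exponents tend to $1/2$ as $\nu\to0$. Hence no exponent above $1/2$ holds for arbitrary closed convex local sets, even in $\mathbb R^3$.

**Corollary 1.** Fix any symmetric $M\succ0$ and consider the iteration $0\in M(w_{k+1}-w_k)+\mathcal T(w_{k+1})$. Let Assumptions 1 and 2 hold, except that $\nabla f_i$ and $\nabla g_i$ need only be locally $\nu$-Hölder. Let the $\Omega_i$ be $\nu$-smooth. Then the iterates converge, and (4) and both conclusions of Theorem 1 hold.

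**Remark 3.** For $N=1$, Corollary 1 covers the proximal method of multipliers [18]. For affine constraints it also covers the primal-dual hybrid gradient method with a positive definite preconditioner [19]. For example, suppose $f$ is convex with a $1/3$-Hölder gradient and $B$ has full row rank. On a solvable problem $\min\{f(x):Bx=b\}$, both methods then have an $O(1/k)$ last iterate.

**Remark 4.** Several ingredients are borrowed. The energy in Lemma 1 is that of [1], [4]. Controlling successive residuals, as in Lemma 2, is the usual route to $k^{-1/2}$ rates [5]–[7]. Proposition 2 uses a discrete Landau–Kolmogorov interpolation. Slow rotation also underlies the lower bounds in [5], [9]. The main new steps are to compare the trajectory with its own shift by about $\sqrt k$ iterations, and to place rotations at infinitely many scales in one Hölder-smooth set.

## IV. Illustrative example

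This section is an informal explanation of the exponents. The proofs do not rely on it.

Consider minimizing $F(a,b)=\sigma|b-\theta a|$ subject to $b=0$, where $\sigma$ and $\theta$ are small. While $|\lambda|<\sigma$, the iterate stays in the valley $b=\theta a$. The pair $(a,\lambda)$ rotates with angular speed of order $\theta$. A rotation of radius $\sigma$ survives for about $T=\theta^{-2}$ iterations and produces a constraint violation of order $\sigma T^{-1/2}$.

To make $\nabla F$ Hölder continuous, the valley must be rounded over a width $\sigma^{1/\nu}$. Rounding damps the rotation at rate $\sigma^{1/\nu-1}$. Survival until time $T$ therefore requires $\sigma\lesssim T^{-\nu/(1-\nu)}$. The resulting violation is $T^{-(1+\nu)/(2(1-\nu))}$, which is larger than $1/T$ exactly when $\nu<1/3$.

In a degenerate problem, two almost tangent constraints can form a sharp valley that needs no rounding. This valley lies at height about $\sigma^{1+1/\nu}$ above the optimum. The trajectory can stay at that height for $T$ iterations only if $\sigma^{1+1/\nu}\lesssim1/T$. This gives $p_2$.

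## V. Conclusion

For Hölder-smooth local sets and thresholds $o(k^{-3/2})$, we have found the exact last-iterate exponents of algorithm (2). The critical regularity for an $O(1/k)$ rate is $\nu=1/3$ for nondegenerate problems and $\nu=1$ in general.

The constants in the upper bounds depend on the problem, and the lower bounds with exponent below one hold along subsequences. We have not determined whether Assumption 3 is necessary, or whether $O(1/k)$ improves to $o(1/k)$ at $\nu=1/3$.

## Appendix

We begin with the lemmas used in both proofs. For $r=(r^y,r^\lambda)\in\mathcal T(w)$ and $w'\in Y\times\Theta^N$, convexity gives

$$
\begin{aligned}
\Delta_1(w,w')&:=\mathcal L(y',\lambda)-\mathcal L(y,\lambda)-\langle r^y,y'-y\rangle\ge0,\\
\Delta_2(w,w')&:=\mathcal L(y,\lambda)-\mathcal L(y,\lambda')-\langle r^\lambda,\lambda'-\lambda\rangle\ge0.
\end{aligned}\tag{5}
$$

If also $r'\in\mathcal T(w')$, then

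$$
\langle r-r',w-w'\rangle=\Delta_1(w,w')+\Delta_1(w',w)+\Delta_2(w,w')+\Delta_2(w',w)\ge0. \tag{6}
$$

A KKT pair $(x^*,\bar\lambda)$ of (1) gives a zero of $\mathcal T$, with $\lambda_i^*=\bar\lambda$ and $s^*=\Pi\tilde\psi(x^*)$. Conversely, at a zero all $\lambda_i^*$ coincide, and summing the conditions over $i$ gives the KKT conditions of (1). Since $\mathcal L(y^*,\lambda)\le f^*\le\mathcal L(y,\lambda^*)$ at any zero, (5) implies

$$
|\mathcal L(w)-f^*|\le\|r\|\,\|w-w^*\|. \tag{7}
$$

**Lemma 1.** Let $\hat r\in\mathcal T(\hat w)$, and define
$$V_k=\tfrac12\|w_k-\hat w\|_M^2-\langle\delta_k,w_k-\hat w\rangle+\tfrac16\|u_k\|_M^2.$$
Then $V_k\ge\frac13\|w_k-\hat w\|_M^2$, and

$$
V_{k+1}+\tfrac16\|u_{k+1}\|_M^2+\langle r_{k+1}+\eta_{k+1},w_{k+1}-\hat w\rangle\le V_k, \tag{8}
$$

$$
\sqrt{V_{k+1}}\le\sqrt{V_k}+\sqrt3\,\big(\|\eta_{k+1}\|_{M^{-1}}+\|\hat r\|_{M^{-1}}\big). \tag{9}
$$

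*Proof.* The lower bound is Young's inequality. For (8), take the inner product of (3) with $w_{k+1}-\hat w$ and use $|\langle\delta_k,u_{k+1}\rangle|\le\frac16(\|u_k\|_M^2+\|u_{k+1}\|_M^2)$. By (6), we may replace $r_{k+1}$ by $\hat r$ in (8). The lower bound on $V_{k+1}$ then gives (9). ∎

*Proof of Proposition 1.* First let Assumption 4 hold, and take any zero $\hat w$ with $\hat r=0$. Since $\sum_kE_k<\infty$, (9) shows that $V_k$ converges and $w_k$ is bounded. Summing (8) and using (3) gives

$$
\sum_k\big(\|u_k\|^2+\|r_k\|^2+\langle r_k,w_k-\hat w\rangle\big)<\infty\quad\text{for every zero }\hat w. \tag{10}
$$

All terms in (10) are nonnegative. The graph of $\mathcal T$ is closed, so any cluster point $w^*$ is a zero. Taking $\hat w=w^*$ gives $V_k\to0$, hence $w_k\to w^*$.

For any $r\in\mathcal T(w_k)$, we have $G(y_k)+r^\lambda\in\mathcal N_{\Theta^N}(\lambda_k)$. Summing over agents bounds the constraint violation by $C\|r\|$. The same inclusion gives $f(x_k)=\mathcal L(w_k)+\langle\lambda_k,r^\lambda\rangle$. Together with (7) and $\|\Pi\lambda_k\|\le\|r\|$, this proves (4).

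It remains to show that Assumption 4 holds for small $\alpha$. Fix a zero $\hat w$, and let $\alpha\le1$ satisfy $\alpha\beta\lambda_{\max}(L)\le\frac12$. As long as the Lipschitz and step-size bounds apply to the iterates up to time $k$, (9) gives $V_k\le C/\alpha$ with $C$ independent of $\alpha$ and $\kappa$. Thus $\|(x_k,\lambda_k)\|\le B$ and $\|s_k\|\le B\alpha^{-1/2}$, with $B$ independent of $\alpha$ and $\kappa$.

By (2), the next step in $(x,\lambda)$ then has length $O(\sqrt\alpha)$. Choose $\kappa$ as a Lipschitz constant on the open ball of radius $B+1$. For small $\alpha$ the step-size inequality holds, and induction keeps all iterates in this ball. ∎

Define
$$d_k=u_{k+1}-u_k,\qquad R_k^2=\|u_k\|^2+\|u_{k+1}\|^2+\sum_{l\ge k}E_l^2.$$
By (3), $\operatorname{Res}_{k+1}\le\|r_{k+1}\|\le CR_k$.

**Lemma 2.** For all $k\ge j\ge1$,
$$R_k^2+\sum_{l\ge j}\|d_l\|^2\le CR_j^2.$$
If $\Phi$ is affine and $E_k\equiv0$, then $C$ depends only on $M$.

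*Proof.* Change coordinates so that $M=I$. We first claim that $\delta_k=J_ku_k$ with $J_k=H_k+S_k$, where $H_k$ is symmetric positive semidefinite, $S_k$ is skew-symmetric, and

$$
\|J_k\|\le\tfrac13,\qquad\|S_k-S_{k-1}\|\le C(\|u_k\|+\|u_{k-1}\|).
$$

For twice continuously differentiable data, average the Jacobian of $\Phi$ over $[w_{k-1},w_k]$. Its symmetric part is an averaged Hessian of $f+\lambda^T\tilde\psi$. Its skew part is determined by the average of the locally Lipschitz matrix $\nabla\tilde\psi$. For general data, mollify in $x$ and take a subsequential limit.

The operator $\mathcal T-\Phi$ is a normal cone plus a skew linear map, so it is monotone. Subtracting consecutive instances of (3) therefore gives, for $k\ge2$,

$$
\langle d_k+2\delta_k-\delta_{k-1}+\eta_{k+1}-\eta_k,\ u_{k+1}\rangle\le0. \tag{11}
$$

Set
$$U_k=2\langle H_ku_k,u_{k+1}\rangle+\langle S_ku_k,d_k\rangle,\qquad p=\tfrac12(d_k+d_{k-1}),\qquad q=\tfrac12(d_k-d_{k-1}).$$
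With $H=H_{k-1}$ and $S=S_{k-1}$, direct expansion gives

$$
\langle2\delta_k-\delta_{k-1},u_{k+1}\rangle=U_k-U_{k-1}+\langle Hu_{k-1},u_{k-1}-2q\rangle-2\langle p,Sq\rangle+\langle(S_k-S)u_k,d_k\rangle.
$$

We have $\langle Hu_{k-1},u_{k-1}-2q\rangle\ge-\langle Hq,q\rangle$. Also,
$$\|Hq\|^2+\|Sq\|^2=\tfrac12\big(\|J_{k-1}q\|^2+\|J_{k-1}^Tq\|^2\big)\le\tfrac19\|q\|^2.$$
Consequently,

$$
\langle Hq,q\rangle+2\langle p,Sq\rangle\le\tfrac13\|q\|\sqrt{\|q\|^2+4\|p\|^2}\le\tfrac{2}{3\sqrt3}\big(\|p\|^2+\|q\|^2\big)\le\tfrac15\big(\|d_k\|^2+\|d_{k-1}\|^2\big).
$$

Next, writing $u=u_{k+1}$,

$$
U_k=2\langle H_ku,u\rangle-\langle H_kd_k,u\rangle-\langle J_kd_k,u\rangle\ge-\tfrac13\|u\|^2-\tfrac18\|d_k\|^2.
$$

For a large enough constant $C_0$, the quantity
$$Q_k=\tfrac12\|u_{k+1}\|^2+U_k+\tfrac14\|d_k\|^2+\langle\eta_{k+1},u_{k+1}\rangle+C_0E_k^2$$
is therefore bounded above and below by positive multiples of $\|u_k\|^2+\|u_{k+1}\|^2+E_k^2$. Substitution in (11) gives
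$$Q_k-Q_{k-1}+\tfrac1{20}\|d_k\|^2\le\big(\|S_k-S_{k-1}\|\|u_k\|+\|\eta_k\|\big)\|d_k\|.$$
By Young's inequality,
$$Q_k+\tfrac1{40}\|d_k\|^2\le\big(1+C\|S_k-S_{k-1}\|^2\big)Q_{k-1}+CE_{k-1}^2.$$
The product of the factors on the right is finite by (10), and equals one if $\Phi$ is affine. Iterating and summing proves the lemma. ∎

The next lemma is the only place where the regularity of the local sets is used. Put $\gamma=\nu/(1+\nu)$ and $D_k=\langle r_k,w_k-w^*\rangle$.

**Lemma 3.** Let the $\Omega_i$ be $\nu$-smooth.

(i) If $x^*$ is nondegenerate, then for all large $j,k$,
$$\|\lambda_k-\lambda_j\|\le C\big(\|r_k\|+\|r_j\|+\langle r_k-r_j,w_k-w_j\rangle^\gamma\big).$$

(ii) In general, there is an orthogonal projector $P$ on $\mathbb R^{Nm}$ such that
$$\|P(\lambda_k-\lambda^*)\|\le C(\|r_k\|+D_k^\gamma),\qquad\sum_k\|(I-P)r_k^\lambda\|<\infty.$$

*Proof.* Collect all local constraints in a vector $\phi(x)$. For $\pi=(\lambda,\mu)$, let $\mathcal L_\pi(y)=\mathcal L(y,\lambda)+\langle\mu,\phi(x)\rangle$. There are $\mu_k\ge0$ with $\langle\mu_k,\phi(x_k)\rangle=0$ such that $r_k^y=\nabla\mathcal L_{\pi_k}(y_k)$, where $\pi_k=(\lambda_k,\mu_k)$.

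Let $\bar x$ be the point provided by Definition 1. Convexity gives
$$-\langle\mu_k,\phi(\bar x)\rangle\le\langle\nabla\phi(x_k)^T\mu_k,x_k-\bar x\rangle\le C.$$
Thus the multipliers of the nonaffine constraints are bounded. The gradients $\nabla\mathcal L_{\pi_k}$ therefore have a common $\nu$-Hölder constant $H$ on any fixed ball.

Let $w'$ be an iterate or $w^*$, with its residual $r'$ (zero for $w^*$). Set
$$B_k(y)=\mathcal L_{\pi_k}(y)-\mathcal L_{\pi_k}(y_k)-\langle r_k^y,y-y_k\rangle\ge0.$$
Since $\Delta_1(w_k,w')=B_k(y')-\langle\mu_k,\phi(x')\rangle$, (6) gives

$$
B_k(y')+|\langle\mu_k,\phi(x')\rangle|+\Delta_2(w',w_k)\le\langle r_k-r',w_k-w'\rangle. \tag{12}
$$

Let $v=\nabla B_k(y')$ and $t=(\|v\|/H)^{1/\nu}\le\|y'-y_k\|$. A step of length $t$ from $y'$ in the direction $-v$ gives
$$0\le B_k(y')-t\|v\|+\frac{Ht^{1+\nu}}{1+\nu}=B_k(y')-\gamma t\|v\|.$$
Hence

$$
\|\nabla\mathcal L_{\pi_k}(y')-r_k^y\|\le C\langle r_k-r',w_k-w'\rangle^\gamma. \tag{13}
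$$

(i) The gradients of the components of $(G,\phi)$ that vanish at $y^*$ are linearly independent. Indeed, consider a vanishing combination with coefficients $(\lambda,\mu)$. Its $s$-component forces all $\lambda_i$ to coincide. If an inequality component of this common vector is nonzero, that constraint is active for every agent, and so it is active in (1). Definition 2 then forces all coefficients to vanish.

For large $k$, $\pi_k$ is supported on these components. For $\mu_k$ this follows from complementarity. For $\lambda_k$, a positive inequality component makes the corresponding component of $G(y_k)$ equal to that of $-r_k^\lambda$, which tends to zero. By continuity of the gradients,
$$\|\pi_k-\pi_j\|\le C\|\nabla\mathcal L_{\pi_k}(y_j)-\nabla\mathcal L_{\pi_j}(y_j)\|$$
for large $j,k$. Now use $\nabla\mathcal L_{\pi_j}(y_j)=r_j^y$ and (13).

(ii) Consider the nonempty polyhedron
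$$\mathcal M=\{\pi:\ \lambda\in\Theta^N,\ \mu\ge0,\ \nabla\mathcal L_\pi(y^*)=0,\ \langle\lambda,G(y^*)\rangle=\langle\mu,\phi(x^*)\rangle=0\}.$$
Its projection on the $\lambda$-space is $\Lambda^*=\{\lambda:0\in\mathcal T(y^*,\lambda)\}$. We have $\Delta_2(w^*,w_k)=|\langle\lambda_k,G(y^*)\rangle|$, and $D_k$ is bounded. Thus (12), (13) and Hoffman's bound give
$$\operatorname{dist}(\lambda_k,\Lambda^*)\le C(\|r_k\|+D_k^\gamma).$$
Let $P$ project onto the orthogonal complement of $\operatorname{span}(\Lambda^*-\lambda^*)$. This proves the first estimate.

For $\lambda'\in\Lambda^*$, the sequence
$$\langle r_k^\lambda,\lambda'-\lambda^*\rangle=D_k-\langle r_k,w_k-(y^*,\lambda')\rangle$$
is absolutely summable by (10). Finitely many vectors $\lambda'-\lambda^*$ span the range of $I-P$, which proves the second estimate. ∎

We now show that the rate is controlled by how far the multipliers move in about $\sqrt K$ iterations.

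**Proposition 2.** Let $P$ be an orthogonal projector with $\sum_k\|(I-P)r_k^\lambda\|<\infty$. Put $\bar R_K=\sup_{k\ge K}R_k$. There is $c_1\in(0,1)$ such that, with
$$\ell=\lceil c_1\sqrt K\rceil,\qquad X_K^2=\frac1K\sum_{k=K+1}^{2K}\|P(\lambda_{k+\ell}-\lambda_k)\|^2,$$
we have, for large $K$,

$$
\bar R_{2K}^2\le\tfrac1{16}R_K^2+C\,\frac{X_K^2}{K}+o(K^{-2}). \tag{14}
$$

*Proof.* Unmarked sums run over $K+1\le k\le2K$. Define
$$v_k=P(\lambda_{k+1}-\lambda_k),\qquad\Sigma_u=\sum\|u_{k+1}\|^2,\qquad\Sigma_\lambda=\sum\|v_k\|^2,$$
$$\Gamma_K=\sup_{k\ge K}\|w_k-w^*\|+\sum_{k\ge K}\|(I-P)r_k^\lambda\|.$$
Then $\Gamma_K\to0$. Adding $\Delta_1(w_{k+1},w_k)\ge0$ and $\Delta_2(w_k,w_{k+1})\ge0$ gives

$$
-\langle r_{k+1},u_{k+1}\rangle\le\mathcal L(w_k)-\mathcal L(w_{k+1})-\langle r_k^\lambda+r_{k+1}^\lambda,\lambda_{k+1}-\lambda_k\rangle.
$$

By (3), the left side is at least $\frac13\|u_{k+1}\|_M^2-\frac16\|u_k\|_M^2-CE_k^2$.

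Sum this inequality over $k$. By (7) and Lemma 2, the telescoped Lagrangian terms are at most $C\Gamma_KR_K$. The same bound holds for the part of the last inner product in the range of $I-P$. By (3) and Cauchy–Schwarz, the remaining part is at most $C(\Sigma_u+R_K^2)^{1/2}\Sigma_\lambda^{1/2}$. Young's inequality gives

$$
\Sigma_u\le C\big(\Sigma_\lambda+\Gamma_KR_K+R_K^2\big). \tag{15}
$$

To bound $\Sigma_\lambda$, write
$$\ell v_k=P(\lambda_{k+\ell}-\lambda_k)-\sum_{j=1}^{\ell-1}(v_{k+j}-v_k).$$
Lemma 2 gives $(\sum\|v_{k+j}-v_k\|^2)^{1/2}\le CjR_K$. Therefore
$$\Sigma_\lambda^{1/2}\le\frac{\sqrt K}{\ell}X_K+C\ell R_K.$$

Finally, average the inequality $\bar R_{2K}^2\le CR_j^2$ over $K+2\le j\le2K$. With (15), this yields
$$\bar R_{2K}^2\le C\Big(c_1^2+\frac1K\Big)R_K^2+\frac{CX_K^2}{c_1^2K}+\frac{C\Gamma_KR_K}{K}+C\sum_{l\ge K}E_l^2,$$
where $C$ does not depend on $c_1$. Choose $c_1$ small and apply Young's inequality to the third term. The last term is $o(K^{-2})$ by Assumption 3. ∎

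### A. Proof of Theorem 1

We use the following observation. Suppose $0<p\le1$ and $\bar R_{2K}^2\le\frac18\bar R_K^2+O(K^{-2p})$. Then $m_j=4^{jp}\bar R_{2^j}^2$ satisfies $m_{j+1}\le\frac12m_j+O(1)$. Since $\bar R_K$ is nonincreasing, $\bar R_K=O(K^{-p})$. The same holds with $o$ in place of $O$.

*Part (i).* Take $P=I$. For any sequence $z_k$, write $\Delta z_k=z_{k+\ell}-z_k$. For $k\ge K$, Lemma 2 gives
$$\|\Delta w_k\|\le C\sqrt K R_K,\qquad\|\Delta u_k\|+\|\Delta\delta_k\|\le CR_K.$$
By (3),
$$\Delta r_k=-M(\Delta w_k-\Delta w_{k-1})+(\Delta\delta_k-\Delta\delta_{k-1})-\Delta\eta_k.$$

Take the inner product with $\Delta w_k$ and sum over $K+1\le k\le2K$. The first term contributes at most $\frac12\|\Delta w_K\|_M^2$. By summation by parts, the second contributes
$$\langle\Delta\delta_{2K},\Delta w_{2K}\rangle-\langle\Delta\delta_K,\Delta w_K\rangle-\sum\langle\Delta\delta_{k-1},\Delta u_k\rangle.$$
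For the third, Cauchy–Schwarz gives $\sum\|\Delta\eta_k\|\le C\sqrt K R_K$. Each contribution is therefore at most $CKR_K^2$, so

$$
\frac1K\sum_{k=K+1}^{2K}\langle\Delta r_k,\Delta w_k\rangle\le CR_K^2. \tag{16}
$$

The summands are nonnegative, and $2\gamma\le1$. Lemma 3(i) and Jensen's inequality give $X_K^2\le C(R_K^2+R_K^{4\gamma})$.

Let $\nu<1$. Apply Young's inequality to $R_K^{4\gamma}/K$ in (14), and note that $1/(1-2\gamma)=(1+\nu)/(1-\nu)$. For large $K$,
$$\bar R_{2K}^2\le\tfrac18\bar R_K^2+CK^{-(1+\nu)/(1-\nu)}+o(K^{-2}).$$
For $\nu=1$ we have $X_K^2\le CR_K^2$, so the same inequality holds without the middle term. The observation proves (i).

*Part (ii).* Take $P$ from Lemma 3(ii). By (10) and Jensen's inequality,
$$X_K^2\le\frac CK\sum_{k=K+1}^{3K}\big(\|r_k\|^2+D_k^{2\gamma}\big)=o(K^{-2\gamma}).$$
Now (14) and the observation give $\bar R_K=o(K^{-1/2-\gamma})$. ∎

*Proof of Corollary 1.* The iteration is (3) with $\Phi$ replaced by zero and $E_k=0$. From Lemma 1 onward, the particular form of $M$ and the Lipschitz continuity of $\nabla f_i,\nabla g_i$ were used only to verify Assumption 4 and to construct $J_k$. Here we take $J_k=0$. Lemma 3 needs only Hölder gradients, so the preceding proofs apply. ∎

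### B. Proof of Theorem 2

Give all agents the same data and initial state. They then trigger simultaneously, so $L\tilde\lambda_k=0$ and $s_k=0$. Each agent runs the case $N=1$ of (2), with no communication error.

Multiplying $f$ and $h$ by a positive constant has the same effect on this recursion as multiplying $\alpha$ by it. A small enough constant ensures Assumption 4. It therefore suffices to construct single-agent problems with a $1$-Lipschitz $\Phi$, for a given $\alpha\le1/3$.

*Part (iii).* Let $x=(a,b)$, $h=b$ and $f=F(a)$, where $F'(a)=\min\{a_+,1\}^j/j$ and $j\ge2$. Start at $a_0=1$ and $b_0=\lambda_0=0$. Since $F'$ is $1$-Lipschitz, induction gives
$$0<F'(a_k)\le F'(a_{k-1})\le2F'(a_k),\qquad0\le a_k-a_{k+1}\le\alpha F'(a_k).$$
Thus $a_{k+1}^{1-j}\le a_k^{1-j}+C$, and $\operatorname{Res}_k=F'(a_k)\ge ck^{-j/(j-1)}$. Take $j$ large.

*Parts (i) and (ii): the family of problems.* Let $x=(a,b,z,\tau)$, $f=\tau$, $h=b$, and
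$$\Omega=\{x:\tau\ge F(a,b,z)\},\qquad F=\max\{F_+,F_-\}.$$
In case (i), $F_+=F_-$ and the coordinate $z$ is omitted throughout. Start from $x_0=(0,0,0,1)$ and $\lambda_0=0$. The algorithm reads

$$
x_{k+1}=x_k-\alpha(0,2\lambda_k-\lambda_{k-1},0,1)-\alpha n_{k+1},\qquad\lambda_{k+1}=\lambda_k+\alpha(2b_k-b_{k-1}). \tag{17}
$$

Here $n_k=\mu_k(v_k,-1)$, with $\mu_k\ge0$ and $v_k\in\partial F(a_k,b_k,z_k)$. The residual is
$$r_k=(n_k^a,\ n_k^b+\lambda_k,\ n_k^z,\ 1-\mu_k,\ -b_k).$$

Since $\Phi$ is affine, Lemmas 1 and 2 give two estimates whose constants depend only on $\alpha$. For $\hat r\in\mathcal T(\hat w)$ and $k\ge j$,

$$
\|w_k-\hat w\|\le C\big(\|w_j-\hat w\|+\|u_j\|+(k-j)\|\hat r\|\big). \tag{18}
$$

For any zero $w^*$ and $k\ge2$,

$$
\|u_k\|+\|r_k\|\le C\|w_0-w^*\|/\sqrt k. \tag{19}
$$

We build $F_\pm$ in stages, starting from zero. For small $\sigma>0$, put $\omega=\sigma^{1/\nu}$. Let $\chi$ vanish on $(-\infty,0]$ and have derivative $\chi'(t)=\sigma\min\{1,t_+/\omega\}$. Stage $j$ uses $\rho=2^{-j}$, centers $\hat a,\hat z$, and the affine function $t=b-\theta(a-\hat a)$. It adds to $F_\pm$ the function

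$$
\begin{array}{lll}
\text{(i)}&\chi(t-\omega)+\chi(-t-\omega),&\theta^2=\omega/\sigma,\\[3pt]
\text{(ii)}&\chi\big(\tfrac\omega\rho(z-\hat z)\pm t\big)+\chi\big(\tfrac\omega\rho(z-\hat z+\rho)\big),\quad&\theta^2=\omega\sigma/\rho^2.
\end{array}
$$

Set $T=\theta^{-2}$. The restrictions $\nu<1/3$ in (i) and $\nu<1$ in (ii) give

$$
\theta/\sigma\to0\quad\text{as }\sigma\to0. \tag{20}
$$

Call the terms containing $t$ *valley terms*. Let $W$ be the open convex set on which the arguments of all valley terms from earlier stages are negative. This set is preserved when $z$ decreases. On $W$, the earlier functions $F_+$ and $F_-$ both equal one nondecreasing function of $z$, which is zero in case (i). That function bounds both of them from below everywhere.

Before each stage we maintain the following properties:

- The optimal value is zero, and the trajectory converges to a point $w^\infty=(a^\infty,0,z^\infty,0,0)$.
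- There are points $(a,0,z^\infty)\in W$ with $a\ne a^\infty$ arbitrarily close to $a^\infty$.

Both hold for $F=0$. Note that wherever $F=0$, the nonnegative differentiable functions $F_\pm$ have zero gradient.

*Choices in one stage.* Choose $\hat a$ such that $(\hat a,0,z^\infty)\in W$ and $0<A:=|\hat a-a^\infty|\le\rho$. In case (ii), set $\hat z=z^\infty-B\rho$, where $B>0$ depends only on $\alpha$ and is fixed in Step 1. The new problem has optimal value zero, and
$$w^*=(\hat a,0,\hat z-\rho,0,0)$$
is a zero of its operator.

Choose $\iota>0$ sufficiently small compared with $A$, and such that the ball of radius $2\iota$ about $(\hat a,0,z^\infty)$ lies in $W$. Choose $K_0$ such that the old trajectory satisfies

$$
\|w_{K_0}-w^\infty\|+\|u_{K_0}\|<\iota. \tag{21}
$$

As $\sigma\to0$, the new $F$ converges locally uniformly to the old one. The projections onto their epigraphs therefore converge, and so does each fixed finite part of the trajectory. Thus (21) also holds for the new trajectory when $\sigma$ is small.

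Below, $w_k$ is the new trajectory and $o(\cdot)$ refers to $\sigma\to0$. The constants in $C$ and $O(\cdot)$ depend only on $\alpha$.

*Step 1: the valley persists until time $T$.* In case (ii), take
$$\hat w=(\hat a,0,z^\infty,F(\hat a,0,z^\infty),0).$$
Both constraints are active there. Averaging their gradients gives $\hat r\in\mathcal T(\hat w)$ with $\|\hat r\|\le2\sigma\omega/\rho=2\rho/T$.

By (18) and (21), $|z_k-z^\infty|\le C\rho$ for $K_0\le k\le T$ and small $\sigma$. This $C$ is independent of $B$, because $F(\hat a,0,z^\infty)=o(1)$. Set $B=C+1$. Also, $z_k$ is nonincreasing because $n_k^z\ge0$. Hence

$$
\hat z+\rho\le z_k\le z^\infty+\iota\qquad(K_0\le k\le T). \tag{22}
$$

In either case, suppose that $K_0\le k\le T$ and $|a_k-\hat a|,|b_k|\le\sigma$. Then $(a_k,b_k,z_k)\in W$, so only the new valley terms depend on $(a,b)$ there. Writing $t_k=b_k-\theta(a_k-\hat a)$, we obtain

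$$
n_k^a=-\theta n_k^b,\qquad\text{and}\qquad|n_k^b|<\mu_k\sigma\ \Longrightarrow\ |t_k|\le2\theta^2\sigma. \tag{23}
$$

Indeed, in case (i) the slope in $b$ has magnitude $\sigma$ whenever $|t|\ge2\omega=2\theta^2\sigma$. In case (ii), (22) gives that magnitude whenever $t\ne0$.

*Step 2: the residual becomes small before $a_k$ reaches $\hat a$.* Put $K_1=\lceil\theta^{-1/2}\sigma^{-3/2}\rceil$. By (20),
$$\sigma^2K_1\to\infty,\qquad\theta\sigma K_1\to0,\qquad K_1=o(T).$$
By (19), uniformly for $k\ge K_1$,

$$
\|u_k\|=o(\sigma),\quad b_k=o(\sigma),\quad n_k^b=-\lambda_k+o(\sigma),\quad\mu_k=1+o(\sigma). \tag{24}
$$

Take $v\in\partial F(a^\infty,0,z^\infty)$ and
$$\hat w=(a^\infty,0,z^\infty,F(a^\infty,0,z^\infty),-v^b).$$
The old terms have zero gradient at this point, and $\omega/\rho\le\theta$ in case (ii). Thus $\hat w=w^\infty+o(1)$, and $\hat w$ has a residual of size $O(\theta\sigma)$. By (18), (21) and the choice of $\iota$,
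$$|a_{K_1}-a^\infty|\le C\iota+o(1)\le A/2.$$
Therefore $|a_{K_1}-\hat a|\ge A/2$.

*Step 3: the rotation decays slowly.* Define the complex number $Z_k=(a_k-\hat a)+\mathrm i\lambda_k$. If $K_1\le k\le T$ and $|Z_k|\le\sigma/2$, then (23) and (24) give
$$b_k=\theta(a_k-\hat a)+O(\theta^2\sigma),\qquad a_k-a_{k-1}=\alpha\theta n_k^b=O(\theta\sigma).$$

Suppose this applies at $k-2,\dots,k+1$. Then (17) gives $\lambda_k-\lambda_{k-1}=O(\theta\sigma)$ and
$$n_{k+1}^b=(b_k-b_{k+1})/\alpha-2\lambda_k+\lambda_{k-1}=-\lambda_k+O(\theta\sigma).$$
Substituting in (17), we get
$$Z_{k+1}=(1+\mathrm i\alpha\theta)Z_k+O(\theta^2\sigma).$$

Hence $|Z_k|$ decreases by at most $C\theta^2\sigma$ in such a step. We know that $|Z_{K_1}|>\sigma/2$, and that each later step has size $o(\sigma)$. Passing from radius $\sigma/2$ to radius $\sigma/4$ therefore takes at least a constant multiple of $T$ iterations. So there is $c_0\in(0,1]$, depending only on $\alpha$, such that

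$$
|Z_k|\ge\sigma/4\qquad(K_1\le k\le c_0T). \tag{25}
$$

*Step 4: a large violation occurs.* We claim that

$$
|b_k|>\theta\sigma/40\quad\text{for some }k\in[c_0T/2,\ c_0T]. \tag{26}
$$

Suppose not. Consider any $k$ in this interval with $|a_k-\hat a|\ge\sigma/8$. We have $(\hat a,b_k,z_k)\in W$, and the old valley terms are nonnegative. Using (22) in case (ii), we obtain
$$F(a_k,b_k,z_k)-F(\hat a,b_k,z_k)\ge\sigma\big(|t_k|-|b_k|-2\theta^2\sigma\big)\ge\tfrac12\theta\sigma|a_k-\hat a|.$$
By convexity, $v_k^a$ has the sign of $a_k-\hat a$ and magnitude at least $\theta\sigma/2$. Since $a_k=a_{k-1}-\alpha\mu_kv_k^a$,
$$|a_k-\hat a|\le|a_{k-1}-\hat a|-\alpha\theta\sigma/3.$$

The iterates are bounded independently of $\sigma$, and $1/(\theta\sigma)=o(T)$. After $o(T)$ iterations of the interval, it follows that $|a_k-\hat a|<\sigma/8$ for the rest of the interval.

On that remaining part, (25) gives $|\lambda_k|>\sigma/5$. The sign of $\lambda_k$ is constant by (24). By (23) and (24), $a_k$ then moves in one direction by at least $\alpha\theta\sigma/6$ per iteration. It leaves $(\hat a-\sigma/8,\hat a+\sigma/8)$ within $O(1/\theta)=o(T)$ iterations. This contradiction proves (26).

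In case (i), $\theta\sigma=T^{-p_1}$. Thus (26) gives $|b_k|>ck^{-p_1}$, with $c$ independent of the stage. In case (ii), $\theta\sigma=\rho^{2\gamma}T^{-p_2}$. The time $k$ in (26) tends to infinity as $\sigma\to0$, so $|b_k|>\zeta_kk^{-p_2}$ for small $\sigma$.

*Step 5: passage to one fixed problem.* By Proposition 1, the new trajectory converges to a zero. At that point $F=0$ and $\nabla F_\pm=0$, so it has the form $(a',0,z',0,0)$. Applying (18) with $\hat w=w^*$, together with (21), shows that it is within $C\rho$ of $w^\infty$.

In case (ii), $F(a',0,z')=0$ implies $z'\le\hat z-\rho$. In both cases, $(\hat a,0,z')$ therefore belongs to the updated set $W$. The point $(a',0,z')$ satisfies the nonstrict versions of the inequalities defining that set. Convexity and openness now give the properties required for the next stage.

Repeat the construction with $\sigma_{j+1}\le\sigma_j/2$. By continuity of finite trajectories, the $\sigma_j$ can be chosen to decrease so quickly that $F(0)<1$ and every strict inequality obtained in Step 4 remains true for the infinite sum. The times of these inequalities can be chosen increasing.

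The limits of the successive stages form a Cauchy sequence, because $\sum_j2^{-j}<\infty$. Hence all centers are bounded, and the sums defining $F_\pm$ converge locally uniformly. They vanish at the limit of this Cauchy sequence. The final problem therefore has a KKT point, with multiplier zero.

Finally, all the affine arguments have gradients of norm at most $2$. For points $\xi,\xi'$ at distance $d$,
$$\|\nabla F_\pm(\xi)-\nabla F_\pm(\xi')\|\le C\sum_j\min\{\sigma_j,\ \sigma_j^{1-1/\nu}d\}\le C_\nu d^\nu.$$
The last inequality follows by splitting the sum at $\sigma_j=d^\nu$ and summing two geometric series.

Points with large $\tau$ are strictly feasible, so $\Omega$ is $\nu$-smooth. In case (i), the gradient of each agent's single local constraint has a nonzero entry in that agent's coordinate $\tau$, where all other constraint gradients vanish. Since $\nabla h\ne0$, every solution is nondegenerate. ∎
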